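\documentclass[11pt]{article}
\usepackage[a4paper,centering,scale=0.82]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathrm H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\LOCG}{LOCG}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The Iteration Complexity of Extended LOBPCG\\ near a Well-Conditioned Extreme Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many steps single-vector extended LOBPCG, with a fixed Krylov degree $m$ and a
fixed positive definite preconditioner, needs to reduce the eigenvalue error by a fixed factor.
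The target is a simple extreme eigenvalue of a Hermitian matrix polynomial, assumed to be well
conditioned in the norm of the preconditioner. Let $\kappa$ be the condition number of the
preconditioned problem. Let $\zeta$ be the scaled initial error, assumed to lie below a constant
independent of $\kappa$ and of the dimension. In exact arithmetic, the worst-case number of steps
has exact order
\[
 \sqrt\kappa+\bigl(\zeta\,\kappa^{2m-2}\bigr)^{1/(2m-1)} .
\]
For fixed $\zeta$ and $m=1,2,3,\dots$ this is $\kappa^{1/2},\kappa^{2/3},\kappa^{4/5},\dots$.
The upper bound is nonasymptotic, and is applied to definite matrix pairs and hyperbolic quadratic
polynomials. The lower bound is attained by real symmetric pencils whose mass matrix has condition
number at most $3$.
\end{abstract}

\section{Introduction}
Let $F(\lambda)$ be a Hermitian matrix polynomial and $\cI=(\lambda_-,\lambda_+)$ an interval with
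$F(\lambda_-)\prec0$. Assume that $x^\HH F'(\lambda)x>0$ whenever $x\ne0$, $\lambda\in\cI$ and
$x^\HH F(\lambda)x=0$. Such a root is then unique, and is the Rayleigh quotient $\rho(x)$. We seek
the smallest eigenvalue $\lambda_1=\min\rho(x)$ in $\cI$. It is assumed simple, so that
$-F(\lambda_1)\succeq0$ has a kernel spanned by one vector $u$. The main instances are:
\begin{enumerate}
\item \emph{definite matrix pairs}, $F(\lambda)=\lambda B-A$, with $B$ possibly indefinite \cite{KPS};
\item \emph{hyperbolic quadratic polynomials}, $F(\lambda)=\lambda^2A+\lambda B+C$ with $A\succ0$ \cite{LL}.
\end{enumerate}

Fix a preconditioner $K\succ0$ and a degree $m\ge1$. Extended LOBPCG with block size one, written
$\LOCG(1,m)$, starts from $x_0$ and $x_{-1}=0$. With $\rho_i=\rho(x_i)$, it takes for $x_{i+1}$ a
minimizer of $\rho$ on
\begin{equation}\label{eq:alg}
 \mathcal Z_i=\subspan\{x_i,\ KF(\rho_i)x_i,\ \dots,\ (KF(\rho_i))^mx_i,\ x_{i-1}\}.
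\end{equation}
For $m=1$ this is Knyazev's method \cite{Kn}. Without $x_{i-1}$ it is the method of Golub and Ye \cite{GY}.

Let $\gamma$ and $\Gamma$ be the smallest and the largest positive eigenvalue of $-KF(\lambda_1)$,
and let $\kappa=\Gamma/\gamma$. Building on Ovtchinnikov \cite{Ov}, Benner and Liang \cite{BL}
obtained an asymptotic convergence factor for \eqref{eq:alg}. Shen and Liang \cite{SL} gave further
estimates, including some for blocks and longer histories. For fixed $m$ these factors are
$1-O(1/\kappa)$, as are the nonasymptotic ones inherited from steepest descent \cite{AKNOZ}. They
guarantee a fixed error reduction only after order $\kappa$ steps. Square-root bounds are available
for specially designed eigensolvers \cite{SCB}, and lower bounds for subspace methods on general
convex functions \cite{KDG}. None of these works determines the cost of \eqref{eq:alg}. In particular
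they do not decide whether $m=1$ is the best choice, as the experiments in \cite{BL} suggested.

We answer both questions in the worst case, in the following setting. Put
\[
 \sigma=\frac{u^\HH F'(\lambda_1)u}{u^\HH K^{-1}u},\qquad \zeta=\frac{\sigma(\rho_0-\lambda_1)}{\gamma}.
\]
For the unpreconditioned standard problem, $\zeta=(\rho_0-\lambda_1)/(\lambda_2-\lambda_1)$.
Fix $\omega\ge2$, and call $\lambda_1$ \emph{well conditioned} if
\begin{equation}\label{eq:wc}
 \|K^{1/2}F'(\lambda)K^{1/2}\|_2\le\omega\sigma,\qquad
 \|K^{1/2}F''(\lambda)K^{1/2}\|_2\le\omega\sigma^2/\gamma\qquad(\lambda_1\le\lambda\le\rho_0).
\end{equation}
This does not restrict $\kappa$. It holds for a pencil with $B\succ0$ if $KB$ has spectral condition
number at most $\omega$, and also for the approximate inverses of Section~\ref{sec:app}.
Fix $\tau\in(0,1)$, and let $N$ be the first index with $\rho_N-\lambda_1\le\tau(\rho_0-\lambda_1)$.
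Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, over all problems satisfying \eqref{eq:wc}
with given $\kappa$ and given $\zeta\le\zeta_0(m,\omega,\tau)$,
\begin{equation}\label{eq:main}
 \sup N\ \sim\ \sqrt\kappa+\bigl(\zeta\,\kappa^{2m-2}\bigr)^{1/(2m-1)},
\end{equation}
with constants depending only on $m,\omega,\tau$. So every fixed degree needs $o(\kappa)$ steps,
and degree one needs $O(\sqrt\kappa)$. For $m\ge2$, the order $\sqrt\kappa$ is guaranteed exactly when
$\zeta=O(\kappa^{3/2-m})$. For fixed $\zeta$, each additional Krylov vector increases the exponent.

The reason is as follows. For a quadratic objective, the normalized step would be the previous one
plus a normalized Krylov step. This is the parallel tangents form of conjugate gradients \cite{SBK},
and it underlies the comparison with steepest descent in \cite{Ov} and \cite[Theorem~2.3]{BL}.
In the eigenvalue problem $F(\rho_i)$ changes slightly between steps, and a polynomial of degree $m$
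can amplify that change by a power of $\kappa$. We find the exact size of this effect.
Our recurrence for the length of the step extends one of Hestenes and Stiefel \cite{HS}, and we count
steps in the manner of Nemirovski \cite{Ne}. The use of resolvent quadratic forms is borrowed from
integrable systems \cite{Mo}.

Section~\ref{sec:gen} proves the upper bound, and Section~\ref{sec:app} applies it to the two
instances. Section~\ref{sec:ex} constructs extremal examples, and Section~\ref{sec:con} concludes.
A lemma on Gauss quadrature and two technical claims are proved in the appendices.

\subparagraph{Notation.}
We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, and $f\sim g$ if $f,g>0$ and
$f\lesssim g\lesssim f$. Unless stated otherwise, constants depend only on $m,\omega,\tau$, and
$\zeta$ lies below a sufficiently small such constant. The Euclidean and spectral norms are
$\|\cdot\|_2$. Inner products are linear in the second argument. Arithmetic is exact.

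\section{The Generic Iteration and an Upper Bound}\label{sec:gen}
Replace $F(\lambda)$ by $\gamma^{-1}K^{1/2}F(\lambda_1+\gamma\lambda/\sigma)K^{1/2}$ and $x$ by
$K^{-1/2}x$. We may then assume
\[
 K=I,\quad\lambda_1=0,\quad\gamma=\sigma=\|u\|_2=1,\quad\Gamma=\kappa,\quad\rho_0=\zeta.
\]
Write $H_i=-F(\rho_i)$. The Rayleigh--Ritz procedure gives $0\le\rho_{i+1}\le\rho_i$ and
\begin{equation}\label{eq:gal}
 H_{i+1}x_{i+1}\perp\mathcal Z_i .
\end{equation}
Put $\delta_i=(\rho_i-\rho_{i+1})/\zeta$, so that $\sum\delta_i\le1$. Then
$H_{i+1}=H_i+\zeta\delta_i\Phi_i$, where $\Phi_i$ is the mean of $F'$ on $[\rho_{i+1},\rho_i]$.
By \eqref{eq:wc},
\[
 \|\Phi_i\|_2\lesssim1,\qquad u^\HH\Phi_iu=1+O(\zeta),\qquad
 \|\Phi_i-\Phi_{i-1}\|_2\lesssim\delta_i+\delta_{i-1}.
\]

We work in coordinates that move with $H_i$. Its smallest eigenvalue $-\nu_i$ satisfies
$\nu_i=(1+O(\zeta))\rho_i$ and is separated from the others by at least $1/2$. Let $u_i$ be the unit
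eigenvector with $u^\HH u_i>0$, and put
\[
 S_i=H_i+\nu_iI,\qquad T_i=S_i+u_iu_i^\HH .
\]
The spectrum of $T_i$ lies in $[1/2,2\kappa]$. By the separation, each of $\nu_i,u_i,S_i,T_i$
changes by $O(\zeta\delta_i)$ in $\|\cdot\|_2$ when $i$ increases by one. At step $i$ we use
\[
 \ip vw=v^\HH(T_i-\nu_iI)w,\qquad \|v\|^2=\ip vv,\qquad |v|^2=\ip v{T_i^{-1}v}\sim\|v\|_2^2 .
\]
The operator $T_i$ is self-adjoint for this inner product, which equals $v^\HH H_iw$ on $u_i^\perp$.

Since $x_i^\HH H_ix_i=0$, we can normalize $x_i=u_i+\sqrt\zeta\,e_i$ with $e_i\perp u_i$, and then
$\|e_i\|^2=\nu_i/\zeta$. \emph{From now on $i<N$}, so that $\|e_i\|\sim1$. Let
\[
 x^+=x_i+\sqrt\zeta\,d_i,\qquad x^-=x_i-\sqrt\zeta\,d_i^-,\qquad d_i,\,d_i^-\perp u_i,
\]
be the multiples of $x_{i+1}$ and $x_{i-1}$ with $u_i^\HH x^\pm=1$. Put $e_i^-=e_i-d_i^-$ and
\[
 \alpha_i=\delta_i\,x_i^\HH\Phi_ix^+=(1+O(\sqrt\zeta))\delta_i,\qquad
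 \alpha_i^-=\delta_{i-1}(x^-)^\HH\Phi_{i-1}x_i=(1+O(\sqrt\zeta))\delta_{i-1}.
\]
We drop the index $i$ when no confusion can arise. The search space is
$\subspan\{x,d^-\}+\cK$, where $\cK=\subspan\{Te,\dots,T^me\}$. Hence $d\in\subspan\{d^-\}+\cK$.
Inserting $H_{i+1}=H_i+\zeta\delta_i\Phi_i$ into \eqref{eq:gal}, for steps $i$ and $i-1$, gives
versions of the identities in \cite[Theorem~2.2]{BL}:
\begin{gather}
 \ip ed=-\alpha,\qquad \|d\|^2=2\re\alpha-\delta\,(x^+)^\HH\Phi x^+=(1+O(\sqrt\zeta))\delta,\label{eq:id1}\\
 \ip e{d^-}=0,\qquad \|d^-\|^2=\delta_{i-1}(x^-)^\HH\Phi_{i-1}x^-,\label{eq:id2}\\
 \ip v{e+d}=-\sqrt\zeta\,\delta\,v^\HH\Phi x^+=O(\delta|v|)\qquad(v\in\subspan\{d^-\}+\cK).\label{eq:id3}
\end{gather}

Let $z$ be the $\ip\cdot\cdot$-orthogonal projection of $e$ onto $\cK$, and let $s=\|z\|^2$.
By \eqref{eq:id1} and \eqref{eq:id3}, $s=\ip ze\lesssim\sqrt{s\delta}$. Let $\theta$ be the minimum of
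$\|v\|^2/|v|^2$ on $\cK$, and put $c=1/(\theta s)$. With Lemma~\ref{lm:gauss}(a) we obtain
\begin{equation}\label{eq:basic}
 0<s\lesssim\delta,\qquad \frac1{\kappa\delta}\lesssim c\lesssim1,\qquad
 |v|\lesssim\sqrt s\,\|v\|\quad(v\in\cK).
\end{equation}
The \emph{momentum} is $p=d/\alpha$, and we put $p^-=d^-/\alpha^-$, with $p_0^-=0$. Thus
$\ip ep=-1$, $\ip e{p^-}=0$ and $\|p\|^2\sim1/\delta$. Finally, let
\[
 \eta_i=\delta_{i-1}+\sqrt{\delta_{i-1}\delta_i},\qquad
 \varepsilon_i=\zeta\kappa^{m-3/2}s_i^{m-1}\sqrt{\delta_{i-1}} .
\]

The analysis has three stages. Theorem~\ref{thm:step} relates two successive momenta,
Theorem~\ref{thm:rec} reduces that relation to scalar recurrences, and Theorem~\ref{thm:upper}
counts the steps.

\begin{theorem}\label{thm:step}
Suppose that $s_i$ is below a sufficiently small constant. Then
\begin{equation}\label{eq:step}
 p=\mu p^--z/s+\xi,\qquad \xi\in\cK,\quad\ip e\xi=0,\quad
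 \|\xi\|\lesssim\bigl(1+|\mu|(1+\varepsilon)\bigr)\sqrt s .
\end{equation}
For $i=0$ the terms containing $\mu$ are absent. For $i\ge1$ there is a number
$a=1+O(\sqrt\zeta\,|d^-|)$, real if the data are real, such that
\begin{equation}\label{eq:mu}
 \mu a=\bar a-\frac{\ip{e^-}z}s+O\bigl(\eta+\delta_{i-1}s(1+\varepsilon)^2(1+|\mu|)\bigr),
 \qquad \frac{|\ip{e^-}z|}s\lesssim\delta_{i-1}(1+\varepsilon).
\end{equation}
\end{theorem}

\begin{proof}
We use the following claim, proved in Appendix~\ref{app:claims}:
\begin{equation}\label{eq:claim1}
 |\ip v{e^-}|\lesssim\delta_{i-1}(1+\varepsilon)\,|v|\qquad(v\in\cK).
\end{equation}
Write $p=\mu p^-+k$ with $k\in\cK$. Since $\ip ek=-1$, we have $k=-z/s+\xi$ with
$\ip e\xi=\ip z\xi=0$. By \eqref{eq:id3} and \eqref{eq:claim1},
\[
 \|\xi\|^2=\ip\xi{p-\mu p^-}=\frac{\ip\xi{e+d}}\alpha+\mu\frac{\ip\xi{e^-}}{\alpha^-}
 \lesssim\bigl(1+|\mu|(1+\varepsilon)\bigr)|\xi|,
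\]
and \eqref{eq:basic} gives \eqref{eq:step}. Now put $a=\ip{d^-}{p^-}$. By \eqref{eq:id2} and \eqref{eq:id3},
\[
 \bar a=1-\sqrt\zeta\,\frac{(d^-)^\HH\Phi_{i-1}x^-}{x^\HH\Phi_{i-1}x^-},\qquad
 1+\ip{d^-}p=1-\sqrt\zeta\,\frac{(d^-)^\HH\Phi_ix^+}{x^\HH\Phi_ix^+}.
\]
These two numbers differ by $O\bigl(|d^-|(|d|+|d^-|+\delta_i+\delta_{i-1})\bigr)=O(\eta)$.
Also $\ip{d^-}p=\mu a-1-\ip{e^-}k$. Therefore
$\mu a=\bar a+O(\eta)-\ip{e^-}z/s+\ip{e^-}\xi$. Applying \eqref{eq:claim1} and \eqref{eq:basic} to
$z$ and $\xi$ gives \eqref{eq:mu}.
\end{proof}

For a parameter $\Lambda\ge0$ let $[v,w]_i=\ip v{(T_i+\Lambda I)^{-1}w}$, and define
\[
 V_i=|p_i|^2,\qquad W_i=\Lambda[p_i,p_i]_i,\qquad b_i=-\Lambda[e_i,p_i]_i,\qquad
 U_i=\|e_i\|^2-\Lambda[e_i,e_i]_i .
\]
For $\Lambda\ge1$ we have $U\gtrsim1/\Lambda$, $V\lesssim W\le\|p\|^2$ and $|b|\lesssim\sqrt W$.
For $\Lambda=1$ we have $U\sim1$ and $W\sim V$. Write $z=T\psi(T)e$ as in Lemma~\ref{lm:gauss}(c),
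and put $\hat c=\psi(-\Lambda)/s$.

\begin{theorem}\label{thm:rec}
Fix $G\ge1$, and let the constants depend on $G$ as well. Let $R$ be sufficiently large, with
$\zeta\kappa^{m-3/2}\le GR^{m-1/2}$. If $1\le i<N$ and $\delta_{i-1}\le1/R$, then
\begin{equation}\label{eq:reg}
 s_i\lesssim\delta_{i-1},\qquad \mu_i=\bar a/a+O(\eta_i),\qquad|\xi_i|\lesssim\eta_i .
\end{equation}
Moreover, for $1\le\Lambda\le R$ we have $\hat c_i\sim c_i$, $\Lambda\hat c_iU_i\lesssim1$, and
\begin{align}
 V_i&=V_{i-1}+O\bigl(c_i+\eta_i(V_{i-1}+1)\bigr),\label{eq:V}\\
 W_i&=W_{i-1}-2\Lambda\hat c_i\re b_i+O\bigl(\Lambda c_i+\eta_i(W_{i-1}+\Lambda)\bigr),\label{eq:W}\\
 b_i&=b_{i-1}+\Lambda\hat c_iU_i-(1+O(\sqrt\zeta))\,\delta_{i-1}W_{i-1}
       +O\bigl(\eta_i(\sqrt{W_{i-1}}+\Lambda)\bigr),\label{eq:b}\\
 U_i&=U_{i-1}+O\bigl(\delta_{i-1}(1+|b_{i-1}|)\bigr).\label{eq:U}
\end{align}
\end{theorem}

\begin{proof}
The claim $s_i\lesssim\delta_{i-1}$ is proved in Appendix~\ref{app:claims}. It gives
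$\varepsilon_i\lesssim1$ and $\theta_i\gtrsim R$. The rest of \eqref{eq:reg} then follows from
Theorem~\ref{thm:step}.

First we examine the effect of the term $-z/s$. This computation needs only \eqref{eq:step} and
$0\le\Lambda\lesssim\theta$. Put $\tilde p=\mu p^-+\xi=p+z/s$, $\tilde b=-\Lambda[e,\tilde p]$ and
$h=T(T+\Lambda I)^{-1}$. Then
\[
 U=\ip e{he},\qquad \tilde b=\ip{he}{\tilde p},\qquad b-1=\ip{he}p .
\]
Lemma~\ref{lm:gauss}(c) gives $\hat c\sim c$, $\Lambda\hat cU\lesssim1$, and
\[
 (T+\Lambda I)^{-1}z/s=\hat c\,he+y,\qquad y\in\cK,\quad\|y\|\lesssim c\sqrt s .
\]
Hence $\ip ey=\ip zy=O(cs)$. By \eqref{eq:id3} and $s\lesssim\delta$, both $\ip yp$ and
$\ip y{\tilde p}$ are $O(c)$. It follows that
\begin{equation}\label{eq:kick}
\begin{aligned}
 b-\tilde b&=\Lambda\hat cU+O(\Lambda/\theta)=O(1),\\
 [p,p]-[\tilde p,\tilde p]&=-\re\ip{\hat c\,he+y}{p+\tilde p}=-2\hat c\re b+O(c).
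\end{aligned}
\end{equation}

Next we change coordinates from $i-1$ to $i$. The numbers $u_{i-1}^\HH x_i$ and $u_i^\HH x_{i-1}$
are $1+O(\zeta\delta_{i-1})$, and
\[
 x_i=(u_{i-1}^\HH x_i)(x_{i-1}+\sqrt\zeta\,d_{i-1}),\qquad
 d_i^-=\frac{d_{i-1}-(u_i^\HH d_{i-1})x_i}{u_i^\HH x_{i-1}} .
\]
Since $T_ju_j=u_j$, we also have $\|T_i(u_i-u_{i-1})\|_2\lesssim\zeta\delta_{i-1}$. Therefore
\[
 \|e_i-e_{i-1}-\alpha_{i-1}p_{i-1}\|\lesssim\delta_{i-1},\qquad
 p_i^-=(1+O(\delta_{i-1}))\,p_{i-1}+O(\delta_{i-1}|p_{i-1}|)\,x_i,\qquad\|x_i\|\lesssim1 .
\]
The form $[\cdot,\cdot]_i$ has the matrix $Q_i=I-(\Lambda+\nu_i)(T_i+\Lambda I)^{-1}$, and
\[
 \|v\|_2^2\lesssim(1+\Lambda)[v,v]_i\lesssim\|v\|^2,\qquad
 (1+\Lambda)\|Q_i-Q_{i-1}\|_2\lesssim\delta_{i-1},
\]
the latter by the resolvent identity. So
$[p_i^-,p_i^-]_i=(1+O(\delta_{i-1}))[p_{i-1},p_{i-1}]_{i-1}$, and for $\Lambda\ge1$,
\begin{align*}
 -\Lambda[e_i,p_i^-]_i&=b_{i-1}-\bar\alpha_{i-1}W_{i-1}+O(\delta_{i-1}\sqrt{W_{i-1}}),\\
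 \Lambda[e_i,e_i]_i&=\Lambda[e_{i-1},e_{i-1}]_{i-1}-2\re(\alpha_{i-1}b_{i-1})
   +|\alpha_{i-1}|^2W_{i-1}+O(\delta_{i-1}).
\end{align*}
The second line gives \eqref{eq:U}, because $W_{i-1}\lesssim1/\delta_{i-1}$.

Finally, by \eqref{eq:reg}, $[\tilde p,\tilde p]=(1+O(\eta))[p^-,p^-]+O(\eta)$. For $\Lambda\ge1$ we
also have $\mu=1+O(\eta+\sqrt\zeta\,\delta_{i-1}\sqrt{W_{i-1}})$, so that
\[
 \tilde b=-\Lambda[e,p^-]+O\bigl(\sqrt\zeta\,\delta_{i-1}W_{i-1}+\eta(\sqrt{W_{i-1}}+\sqrt\Lambda)\bigr).
\]
Combining these relations with \eqref{eq:kick} and $1/\theta\lesssim\eta$ gives \eqref{eq:W} and
\eqref{eq:b}. The choice $\Lambda=0$, for which $b=0$, gives \eqref{eq:V}.
\end{proof}

We record one consequence. Suppose that Theorem~\ref{thm:rec} applies to $i=j+1,\dots,l$, and that
$V_j,\dots,V_{l-1}\le L$ with $L\ge1$. Then $V_l\lesssim L$ by \eqref{eq:V}. Summing \eqref{eq:b} with
$\Lambda=1$ shows
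\begin{equation}\label{eq:sum}
 \sum_{i=j+1}^lc_i\lesssim\sqrt L+L\sum_{i=j}^{l-1}\delta_i,\qquad\qquad
 \sum_{i=j}^{l-1}\delta_iV_i\lesssim\sqrt L+\sum_{i=j+1}^lc_i .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\lambda_1$ be simple, let $K\succ0$ be fixed, and assume \eqref{eq:wc}. There is
$\zeta_0=\zeta_0(m,\omega,\tau)>0$ such that $\LOCG(1,m)$ satisfies
\[
 N\lesssim\sqrt\kappa+\bigl(\zeta\kappa^{2m-2}\bigr)^{1/(2m-1)}
\]
from every start with $0<\zeta\le\zeta_0$. Moreover $V_i\lesssim1+R_*$ for $i<N$, where
$R_*^{m-1/2}=\zeta\kappa^{m-3/2}$.
\end{theorem}

\begin{proof}
Let $R=C_0(1+R_*)$ with a large constant $C_0$. Then $R\lesssim\kappa$, and the asserted bound is
$N\lesssim\sqrt{\kappa R}$. Consider any finite initial segment of the indices $i<N$. Call step $i$
\emph{small} if $\delta_i\le1/R$. At most $R$ steps are not small, and they have
$V_i\lesssim1/\delta_i\le R$. The small steps form at most $R+1$ maximal runs. For a run
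$j,\dots,l$ with $X=\sum_{i=j}^l\delta_i$ we shall show
\begin{equation}\label{eq:run}
 V_i\lesssim R\quad(j\le i\le l),\qquad\qquad\sum_{i=j}^lc_i\lesssim1+RX .
\end{equation}
This suffices. Indeed, $\sum c_i\lesssim R$ over all small steps, so by \eqref{eq:basic} their number
is at most $(\sum\delta_i)^{1/2}(\sum\delta_i^{-1})^{1/2}\lesssim\sqrt{\kappa R}$.
Note that Theorem~\ref{thm:rec}, with $G=1$, applies to all steps of a run except the first.

\emph{The first step of a run.} Let $j\ge1$. Then $s_j\lesssim1/R$, $\delta_{j-1}>1/R$ and
$\varepsilon_j\lesssim C_0^{-1/2}\sqrt{R\delta_{j-1}}$. Hence $s_j(1+\varepsilon_j)^2\lesssim1/C_0$, and
\eqref{eq:mu} gives $|\mu_j|\lesssim\sqrt{R\delta_{j-1}}$. By \eqref{eq:step},
$\|\tilde p_j\|\lesssim\sqrt R$, and this also holds for $j=0$. Now use $|z|/s\lesssim1$,
$|\tilde b|\le\sqrt U\|\tilde p\|$ and \eqref{eq:kick}. For $1\le\Lambda\le R$ they give
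\begin{equation}\label{eq:init}
 V_j,\,W_j\lesssim R,\qquad|b_j|\lesssim\beta:=\sqrt{RU_j},\qquad \beta\gtrsim\sqrt{R/\Lambda}\ge1 .
\end{equation}

\emph{The momentum.} Let $L\ge R$ and $V_{j'}\le L$, and let $l'>j'$ be the first index in the run
with $V_{l'}>2L$. By \eqref{eq:V}, $V_{l'}\le3L$. By \eqref{eq:V} and \eqref{eq:sum},
$L\lesssim\sqrt L+L\sum_{i=j'}^{l'}\delta_i$. Since $C_0$ is large, $\sum_{i=j'}^{l'}\delta_i\gtrsim1$.
We may repeat the argument from $l'$ with $3L$ in place of $L$, but only a bounded number of times,
because $\sum\delta_i\le1$. So $V_i\lesssim R$ on the run. Now \eqref{eq:sum} proves \eqref{eq:run}
whenever $X>a_0/\sqrt R$, for any fixed $a_0>0$.

\emph{Short runs.} Let $X\le a_0/\sqrt R$, and choose
\[
 \Lambda=\min\{R,\ a_0^2/(RX^2)\}\ge1,\qquad\text{so that}\qquad RX\le a_0\sqrt{R/\Lambda}\lesssim a_0\beta .
\]
Put $Y_i=\Lambda U_j\sum_{k=j+1}^i\hat c_k$. We claim that $Y_l\le C_1\beta$ if $C_1$ is large and
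$a_0$ is small in terms of $C_1$. Otherwise let $l'$ be the first index with $Y_{l'}>C_1\beta$.
With implied constants independent of $C_1$, we have for $j\le i\le l'$
\[
 \tfrac12U_j\le U_i\le2U_j,\qquad Y_i+|b_i|\lesssim C_1\beta,\qquad W_i\lesssim C_1^2R .
\]
This follows from \eqref{eq:init} by induction, checking the bounds in the order listed.
\begin{itemize}
\item By \eqref{eq:U}, $|U_i-U_j|\lesssim XC_1\beta\lesssim a_0C_1U_j$.
\item The increments of $Y$ are then $O(1)$, and the last two terms of \eqref{eq:b} sum to
      $O(C_1^2RX)=O(\beta)$.
\item In \eqref{eq:W}, the terms with $c_i$ or $\hat c_i$ sum to $O(C_1^2\beta^2/U_j)=O(C_1^2R)$,
      and those with $\eta_i$ sum to $O(C_1^2RX)=O(R)$.
\end{itemize}
The same estimates give $2\re b_i\ge Y_i-O(\beta)$. Summing \eqref{eq:W} once more,
\[
 0\le U_jW_{l'}\le O(\beta^2)-\sum_{i=j+1}^{l'}(Y_i-Y_{i-1})(Y_i-O(\beta))
 \le O(\beta^2+\beta Y_{l'})-\tfrac12Y_{l'}^2 .
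\]
This is impossible for large $C_1$. The claim follows, and with it
\[
 \sum_{i=j+1}^lc_i\lesssim\frac\beta{\Lambda U_j}\lesssim\sqrt{R/\Lambda}\lesssim1+RX .
\]
Since $c_j\lesssim1$, this proves \eqref{eq:run}.
\end{proof}

\begin{remark}
Take $\tau=1/2$, and discard $x_{i-1}$ after stages whose lengths are given by
Theorem~\ref{thm:upper} for $\zeta,\zeta/2,\zeta/4,\dots$. This restarted method reduces the error by
$2^{-n}$ in $O\bigl(n\sqrt\kappa+(\zeta\kappa^{2m-2})^{1/(2m-1)}\bigr)$ steps, uniformly in $n$.
\end{remark}

\section{Application to Definite Pairs and Hyperbolic Quadratic Polynomials}\label{sec:app}
Let $F$ be of either kind, with $M=-F(\lambda_0)\succ0$. Let $\lambda_1<\lambda_2$ be the two smallest
eigenvalues above $\lambda_0$, counted with multiplicity. Suppose that no eigenvalue is closer to
$\lambda_0$ than $\lambda_1$, and that $K^{-1}\preceq M\preceq k_0K^{-1}$. Put
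\[
 \Delta=\lambda_1-\lambda_0,\qquad g=\frac{\lambda_2-\lambda_1}{\lambda_2-\lambda_0},\qquad
 \hat\zeta=\frac{\rho_0-\lambda_1}{g\Delta}.
\]

\begin{theorem}\label{thm:app}
Under these assumptions, and with constants depending only on $m,k_0,\tau$, every start with
sufficiently small $\hat\zeta$ gives
$N\lesssim g^{-1/2}+\bigl(\hat\zeta g^{2-2m}\bigr)^{1/(2m-1)}$.
\end{theorem}

\begin{proof}
Put $t=(\lambda-\lambda_0)/\Delta$. For every $x\neq0$,
\[
 x^\HH F(\lambda)x=-(1-at)(1+a't)\,x^\HH Mx .
\]
For a definite pair $|a|\le1$ and $a'=0$. For a hyperbolic polynomial $a,a'\in(0,1]$, because the two
roots lie on opposite sides of $\lambda_0$ at distance at least $\Delta$. For $x=u$ we have $a=1$.
Hence $1\le\sigma\Delta\le2k_0$ and $\Gamma\le2k_0$. For $1\le t\le2$, the two norms in \eqref{eq:wc}
are at most $5k_0/\Delta$ and $2k_0/\Delta^2$. So \eqref{eq:wc} holds with $\omega=5k_0^2$.

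By the Courant--Fischer principle (for the pair $(B,M)$, or in the form of \cite{LL}), every
two-dimensional subspace contains an $x$ with $1-a\ge g$. So $\gamma\ge g$. Thus $\kappa\le2k_0/g$
and $\zeta\le2k_0\hat\zeta$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Extremal Examples}\label{sec:ex}
\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\kappa\ge1$ and $0<\zeta\le\zeta_0(m,\tau)$. There are a real symmetric pencil
$\lambda B-A$, of dimension depending on $\kappa$, and a real start such that, with $K=I$,
\[
 \tfrac12I\preceq B\preceq\tfrac32I,\quad\lambda_1=0,\quad\lambda_2=\gamma=\sigma=1,\quad
 \Gamma=\kappa,\quad\rho_0=\zeta,
\]
and $N\gtrsim\sqrt\kappa+(\zeta\kappa^{2m-2})^{1/(2m-1)}$.
\end{theorem}

These pencils satisfy \eqref{eq:wc} with $\omega=2$, which proves \eqref{eq:main}. After scaling $K$,
they also satisfy the assumptions of Theorem~\ref{thm:app} with $\lambda_0=-\kappa$ and $k_0=5$.
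So that theorem is sharp for definite pairs.

For the proof we may assume $\kappa\ge16$, since $N\ge1$. Let $J=[2,\kappa/2]$. For $y\in\{0,-1\}$ let
\[
 d\varpi_y(t)=\frac{\sqrt{(2-y)(\kappa/2-y)}}{\pi(t-y)\sqrt{(t-2)(\kappa/2-t)}}\,dt
\]
be the harmonic measure of $J$ seen from $y$. It is a probability measure with
$\int\log t\,d\varpi_y\lesssim1$. The Green function of $\mathbb C\setminus J$ with pole at infinity
is $O(\kappa^{-1/2})$ at $y$. The Bernstein--Walsh inequality in its integral form \cite{Ra} therefore
gives, for every polynomial $\varphi$,
\begin{equation}\label{eq:bw}
 \log|\varphi(y)|\le\int\log|\varphi|\,d\varpi_y+O(\kappa^{-1/2}\deg\varphi).
\end{equation}
All Gauss rules for measures on $J$ are taken exact up to degree $2m\kappa$. Both examples contain
decoupled coordinates with the eigenvalues $0$, $1$ and $\kappa$. The first is $u$, and $x_0$
vanishes on the other two. Thus $u_i=u$, $\nu_i=\rho_i$, $p_i^-=p_{i-1}$ and $e_{i+1}=e_i+\alpha_ip_i$.

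\subsection{The first term}
This is the usual Krylov bound. Let $(t_l,w_l)$ be a Gauss rule for $\varpi_0$. Take $B=I$, and let $A$
be diagonal with the further entries $t_l$. Give $e_0$ entries with $t_le_{0,l}^2$ proportional to
$w_l$, scaled so that $\rho_0=\zeta$. Then $e_k=\varphi(A)e_0$ with $\varphi(0)=1$ and
$\deg\varphi\le mk$. For $k\le\kappa$, Jensen's inequality and \eqref{eq:bw} give
\[
 \rho_k/\zeta\ge(1-\zeta)\int\varphi^2d\varpi_0\ge(1-\zeta)\exp(-O(k/\sqrt\kappa)).
\]
Hence $N\gtrsim\sqrt\kappa$. This proves Theorem~\ref{thm:lower} when $R_*$ is bounded, and in
particular when $m=1$.

\subsection{The second term}
Let $m\ge2$, and define $R$ by
\[
 \zeta\kappa^{m-3/2}=g_0R^{m-1/2},
\]
where $g_0>0$ is a small constant fixed below. We may assume that $R$ exceeds any given constant, and
then $R/\kappa$ is small. We must show $N\gtrsim\sqrt{\kappa R}$. Below, $o(1)$ denotes a quantity
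that tends to zero with $\zeta+1/R$.

\paragraph{The pencil.}
Choose $2=a_1<\dots<a_m$. Let $\ell_j$ be the value at $0$ of the $j$th Lagrange polynomial for these
nodes, and put $\ell=\sum|\ell_j|>1$. If the ratios $a_{j+1}/a_j$ are large, then $\ell$ is close to
$1$. So we can fix the nodes and $\vartheta\in(0,1)$ with $E:=(1-\vartheta)/\ell^2>\tau$.
By Cauchy--Schwarz, $E$ is the minimum of $(1-\vartheta)\ell^{-1}\sum|\ell_j|q(a_j)^2$ over
polynomials with $\deg q<m$ and $q(0)=1$. The unique minimizer has $\hat q(a_j)=(-1)^{j-1}/\ell$.
It has degree $m-1$ and positive zeros, so $\hat q(-1)>1$.

Let $(t_l,w_l)$ be a Gauss rule for $t^{-4m}d\varpi_{-1}(t)$. Let $D$ be diagonal, with the entries
$0,1,\kappa$ and those in the following table. Give $e_0$ the positive components specified there.
\[
\begin{array}{c|cccc}
 \text{entry }t & a_j\ (j\le m) & jR\ (j\le m) & t_l & \kappa/2\\ \hline
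 t\,e_0(t)^2 & (1-\vartheta)|\ell_j|/\ell & R^{1-2m} & w_l/R & \vartheta
\end{array}
\]
Let $v$ and $f$ be the coordinate vectors of $a_1$ and $\kappa/2$. With a sign to be chosen, put
\[
 \Omega=\pm\tfrac12(fv^{\mathrm T}+vf^{\mathrm T}),\qquad B=I+\Omega,\qquad A=D+\zeta\Omega .
\]
Then $S_i=D+(\zeta-\rho_i)\Omega$. Scale $e_0$ by a factor $1+o(1)$ so that $\rho_0=\zeta$.

\paragraph{Step $0$.}
We have $e_1=q(D)e_0$ with $\deg q\le m$ and $q(0)=1$. This $q$ minimizes $e_1^{\mathrm T}De_1$ up to
a factor $1+O(\zeta)$. The trial polynomial $(1-2t/\kappa)\hat q(t)$ gives the value $E+o(1)$.
Hence $q$ is bounded at $0,a_1,\dots,a_m$, and so has bounded coefficients. It is also bounded at
$\kappa/2$, so its coefficient of $t^m$ is $O(1/\kappa)$. By uniqueness of the minimizer,
$q=\hat q+o(1)$ coefficientwise. Consequently
\[
 \rho_1/\zeta=E+o(1),\qquad\delta_0\sim|p_0|\sim1,\qquad|q(jR)|\sim R^{m-1},\qquad
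 |q(t)|\lesssim t^{m-1}\ \text{on }J .
\]

\paragraph{Step $1$.}
Put $r=H_1e_1$. Then $v^{\mathrm T}r\sim1$, and the components of $r$ at the entries $jR$ have modulus
$\sim1$. By \eqref{eq:gal}, $r^{\mathrm T}D^me_0=0$. The coordinates other than $f$ contribute $O(1)$
to this sum, so $f^{\mathrm T}r=O(\kappa^{1/2-m})$.

The matrix $S_1=D+\zeta\delta_0\Omega$ is diagonalized by a rotation in the plane of $v$ and $f$.
Its angle has modulus $\sim\zeta/\kappa$, and its sign is ours to choose. Let $f'$ be the image of
$f$. Since $\zeta/\kappa=g_0(R/\kappa)^{m-1/2}$ is much larger than $\kappa^{1/2-m}$,
\[
 \pm(f')^{\mathrm T}r\sim g_0(R/\kappa)^{m-1/2},\qquad (f')^{\mathrm T}e_0\sim\kappa^{-1/2}.
\]

The masses of the measure $\varrho$ of Appendix~\ref{app:gauss} are comparable to the squared
eigencomponents of $r$. Its scaled moments $n_j=\int(t/R)^jd\varrho$ are therefore $O(1)$ for
$j\le2m-1$. Because of the $m$ masses at the points $jR$, both Hankel matrices $(n_{j+l})$ and
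$(n_{j+l+1})$, $0\le j,l<m$, are uniformly positive definite. The eigenvalues of this pair are the
Gauss nodes divided by $R$. Hence all nodes satisfy $\theta_l\sim R$, and $s_1\sim1/R$.

Now $e_1^-=e_0$ and $\ip{e_0}{z_1}=e_0^{\mathrm T}(I-P(S_1))r$, where $P(t)=\prod(1-t/\theta_l)$.
The eigenvector $f'$ contributes a term of modulus
\[
 \sim(\kappa/R)^m\cdot g_0(R/\kappa)^{m-1/2}\cdot\kappa^{-1/2}=g_0R^{-1/2}.
\]
The other eigenvectors contribute $O(1/R)$, since $|1-P(t)|\lesssim t/R+(t/R)^m$. We choose the sign
of $\Omega$ so that $-\ip{e_0}{z_1}/s_1\sim g_0\sqrt R$.

So far the implied constants do not depend on $g_0$. We have $\varepsilon_1\sim g_0\sqrt R$, so the
error term in \eqref{eq:mu} is $O\bigl(1+(g_0^2+1/R)|\mu_1|\bigr)$. Fix $g_0$ small enough to absorb it,
and from now on let constants depend on $g_0$. Theorem~\ref{thm:step} gives
\begin{equation}\label{eq:created}
 \mu_1\sim\sqrt R,\qquad|\xi_1|\lesssim1,\qquad V_1\sim R .
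\end{equation}

\paragraph{The momentum persists.}
Let $X_0<(E-\tau)/2$ be a small constant, and let $k$ be the first index with
$\delta_1+\dots+\delta_{k-1}>X_0$. Then $k\le N$. By Theorem~\ref{thm:upper}, $V_i\lesssim R$ for $i<k$.
We claim that $V_i\ge V_1/2$ for $1\le i<k$.

Suppose this holds for the indices $1\le j<i$. For these, $\delta_j\lesssim1/V_j\lesssim1/R$. So
Theorem~\ref{thm:rec} applies to steps $2,\dots,i$, with a fixed fraction of $R$ in place of $R$ and a
fixed $G$, neither depending on $X_0$. By \eqref{eq:V} and \eqref{eq:sum},
$|V_i-V_1|\lesssim X_0R+\sqrt R$. For small $X_0$ this proves the claim.

\paragraph{The iteration polynomial grows.}
On the coordinates $t_l$, every $S_i$ acts as multiplication by $t_l$. Write $\xi_i=T\chi_i(T)e_i$.
By \eqref{eq:step}, the components of $e_i$ and $p_i$ there are $\varphi_i(t_l)$ and $\pi_i(t_l)$ times
those of $e_0$, where $\varphi_1=q$, $\pi_0=(q-1)/\alpha_0$, and
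\[
 \pi_i=\mu_i\pi_{i-1}+t\,(\chi_i-\psi_i/s_i)\varphi_i,\qquad\varphi_{i+1}=\varphi_i+\alpha_i\pi_i .
\]
Clearly $\deg\varphi_k\le mk$. Put $y_i=\varphi_i(-1)$ and $y_i'=\pi_i(-1)$, and take $\Lambda=1$.
By Lemma~\ref{lm:gauss}(b), $|\chi_i(-1)|\lesssim|\xi_i|$. So \eqref{eq:created} gives $y_1\sim1$ and
$y_1'\sim\sqrt R$. The data are real, so \eqref{eq:reg} gives
\[
 y_i'=(1+O(\eta_i))\,y_{i-1}'+(\hat c_i+O(\eta_i))\,y_i\qquad(2\le i<k).
\]
We show by induction that $0<y_i\le y_{i-1}'$. As long as this holds,
$y_i'\ge(1-O(\eta_i))y_{i-1}'+\hat c_iy_i$. For small $X_0$ it follows that
\[
 y_i'\ge\tfrac12\max_{1\le j\le i}y_j',\qquad y_i'\ge\tfrac12\sum_{j=2}^i\hat c_jy_j .
\]
The first inequality gives $0<y_{i+1}=y_1+\sum_{j=1}^i\alpha_jy_j'\le y_i'$, which continues the
induction. In particular $y_i$ increases.

Divide the steps $1,\dots,k-1$, apart from a remainder, into $\sim\sqrt R$ consecutive blocks, on each
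of which $C_2/\sqrt R\le\sum\delta_i\le2C_2/\sqrt R$. If the constant $C_2\ge4$ is large, the second
inequality in \eqref{eq:sum} gives $\sum\hat c_i\ge\sqrt R$ on each block, even without its first step.
Let $y$ be the value of $y_i$ at the start of a block. Throughout the next block
$y_i'\ge\sqrt R\,y/2$, so $y_i$ increases there by at least $C_2y/4\ge y$. Thus $y_i$ at least doubles
over any two blocks, and
\[
 \log\varphi_k(-1)\gtrsim\sqrt R .
\]

If $k>\kappa$ there is nothing left to prove. Otherwise $\|e_k\|\le1$ and the exactness of the Gauss
rule give $\int\varphi_k^2\,t^{-4m}d\varpi_{-1}\lesssim R$. By Jensen's inequality and \eqref{eq:bw},
$\log\varphi_k(-1)\lesssim\log R+k/\sqrt\kappa$. Since $R$ is large, $N\ge k\gtrsim\sqrt{\kappa R}$.
This completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Conclusions}\label{sec:con}
For a simple well-conditioned extreme eigenvalue and $\zeta\le\zeta_0$, formula \eqref{eq:main} gives
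the worst-case cost of a fixed error reduction by $\LOCG(1,m)$. Every fixed degree improves on the
order $\kappa$ by a power. Degree one is the only one that achieves $\sqrt\kappa$ for a range of $\zeta$
independent of $\kappa$. In this sense the choice $m=1$ favoured in \cite{BL} is optimal.
We have not determined how the constants depend on $m$ and $\tau$, so no claim is made about the
limiting convergence factor. Blocks and variable preconditioners are also not covered.

\appendix
\section{A lemma on Gauss quadrature}\label{app:gauss}
Fix a step $i<N$. Define the measure $\varrho$ on $[1/2,2\kappa]$ by
$\int\varphi\,d\varrho=\ip e{T\varphi(T)e}$. Its total mass satisfies $M_0\gtrsim1$. For $v=T\chi(T)e$,
\[
 |v|^2=\int|\chi|^2d\varrho,\qquad\|v\|^2=\int t|\chi|^2d\varrho,\qquad\ip ev=\int\chi\,d\varrho .
\]
For $1\le j\le m$ define $\cK^{(j)},z^{(j)},s^{(j)},\theta^{(j)}$ as $\cK,z,s,\theta$, with $j$ in place
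of $m$, and put $s^{(0)}=0$. Let $\theta_1<\theta_2<\cdots$ and $w_1,w_2,\dots$ be the nodes and weights
of the $j$-point Gauss rule for $\varrho$, which is exact up to degree $2j-1$. If $\varrho$ has fewer
than $j$ atoms, we use $\varrho$ itself. By exactness (see also \cite{GM}),
\[
 e-z^{(j)}=P(T)e,\qquad P(t)=\prod_l(1-t/\theta_l),\qquad s^{(j)}=\sum_lw_l/\theta_l,\qquad
 \theta^{(j)}=\theta_1 .
\]
In particular $M_0\le2\kappa s^{(j)}$.

\begin{lemma}\label{lm:gauss}
\begin{enumerate}
\item[(a)] $\int(t+\theta^{(j)})^{-1}d\varrho\le6s^{(j)}$ and $1/\theta^{(j)}\lesssim s^{(j)}$.
\item[(b)] Let $s^{(j-1)}$ be below a sufficiently small constant, and let $v=T\chi(T)e$ with
$\deg\chi<j$. Then $|\chi(t)|\lesssim|v|$ for $|t|\le1$. For matrices $S,S'$ of norm at most $2\kappa$,
\[
 \sqrt{M_0}\,\|\chi(S)-\chi(S')\|_2\lesssim\kappa^{m-2}(s^{(j-1)})^{m-1}\,|v|\,\|S-S'\|_2 .
\]
\item[(c)] Let $j=m$, $\psi=(1-P)/t$ and $0\le\Lambda\lesssim\theta$. Then $\psi(-\Lambda)\sim1/\theta$,
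$\Lambda U\lesssim\theta s$, and
\[
 (T+\Lambda I)^{-1}z=\psi(-\Lambda)\,T(T+\Lambda I)^{-1}e+v,\qquad v\in\cK,\quad\|v\|\lesssim\sqrt s/\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $P_1=P/(1-t/\theta_1)$. Then $|P_1(\theta_1)|\le1$, and $P_1$ vanishes at the other nodes. Hence
\[
 \int\frac{P^2}{t+\theta_1}\,d\varrho\le\theta_1^{-2}\int(t+\theta_1)P_1^2\,d\varrho
 \le\frac{2w_1}{\theta_1}\le2s^{(j)} .
\]
Also $\int(1-P)^2(t+\theta_1)^{-1}d\varrho\le\|z^{(j)}\|^2=s^{(j)}$. The triangle inequality gives the
first assertion. The second follows from
$\int(t+\theta_1)^{-1}d\varrho\ge\|e\|^2/(1+2\theta_1)$ and $\theta_1\ge1/2$.

(b) For $j=1$, $\chi$ is a constant of modulus $|v|/\sqrt{M_0}$. Let $j\ge2$, and write
$s'=s^{(j-1)}$ and $\theta'=\theta^{(j-1)}$. By (a), $\int_{t>\theta'/2}t^{-1}d\varrho\le18s'$, whereas
$\int t^{-1}d\varrho=\|e\|^2\sim1$. So $\varrho([0,\theta'/2])\gtrsim1$. Since $z^{(j-1)}\ne e$, the
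orthonormal polynomials $\phi_0,\dots,\phi_{j-1}$ of $\varrho$ exist. Their zeros lie in
$[\theta',2\kappa]$, so $|\phi_l|\ge2^{-l}|\phi_l(0)|$ on $[0,\theta'/2]$. Hence $|\phi_l(0)|\lesssim1$,
and then $|\phi_l(t)|\lesssim1$ for $|t|\le1$.

Let $l\ge1$. All zeros of $\phi_l$ are $\gtrsim1/s'$. The largest is at least the zero of $\phi_1$,
which is $M_0/s^{(1)}\ge M_0/s'$. Since $\kappa s'\gtrsim1$, it follows that
$|\phi_l|\lesssim(\kappa s')^{m-1}/M_0$ on $[0,2\kappa]$. The same bound holds for the coefficients of
$\phi_l$ in the variable $t/\kappa$. Both assertions follow by expanding $\chi$ in the $\phi_l$, with
coefficients of modulus at most $|v|$.

(c) For $\Lambda>0$ we have $\psi(-\Lambda)=\Lambda^{-1}\bigl(\prod(1+\Lambda/\theta_l)-1\bigr)\sim1/\theta$,
and the case $\Lambda=0$ follows by continuity. By (a),
$\Lambda U=\int\Lambda(t+\Lambda)^{-1}d\varrho\lesssim\int\theta(t+\theta)^{-1}d\varrho\lesssim\theta s$.
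Finally $v=T\chi(T)e$ with $\chi(t)=(\psi(t)-\psi(-\Lambda))/(t+\Lambda)$. Since
$\psi(\theta_l)=1/\theta_l$, we have $|\chi(\theta_l)|\lesssim1/(\theta\theta_l)$. So
$\|v\|^2=\sum w_l\theta_l\chi(\theta_l)^2\lesssim s/\theta^2$.
\end{proof}

\section{Claims in the proofs of Theorems~\ref{thm:step} and~\ref{thm:rec}}\label{app:claims}
\begin{proof}[Proof of \eqref{eq:claim1}]
We prove a little more. If $s^{(j-1)}$ is sufficiently small, then
\begin{equation}\label{eq:claimj}
 |\ip v{e^-}|\lesssim\delta_{i-1}\Bigl(1+\zeta\kappa^{m-3/2}(s^{(j-1)})^{m-1}\sqrt{\delta_{i-1}}\Bigr)|v|
 \qquad(v\in\cK^{(j)}).
\end{equation}
Write $v=T\chi(T)e=\zeta^{-1/2}\chi(S_i)S_ix_i$, and put $r=H_ix_i=-\nu_iu_i+\sqrt\zeta H_ie_i$.
Let $\bar\chi$ have the conjugate coefficients. Then $\zeta\ip v{e^-}=r^\HH\bar\chi(S_i)S_ix^-$, while
$r^\HH\bar\chi(S_{i-1})S_{i-1}x^-=0$ by \eqref{eq:gal}. Subtracting,
\[
 \zeta\ip v{e^-}=r^\HH\bar\chi(S_i)(S_i-S_{i-1})x^-
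 +r^\HH\bigl(\bar\chi(S_i)-\bar\chi(S_{i-1})\bigr)S_{i-1}x^- .
\]
By Lemma~\ref{lm:gauss}(b), $\|\chi(S_i)r\|_2\lesssim\zeta|\chi(0)|+\sqrt\zeta\,|v|\lesssim|v|$.
So the first term is $O(\zeta\delta_{i-1}|v|)$. For the second, $\|r\|_2^2\lesssim\zeta M_0$.
The bounds $M_0\le2\kappa s$ and $s\lesssim\delta$ at step $i-1$ give
$\|S_{i-1}x^-\|_2^2\lesssim\zeta\kappa\delta_{i-1}$. By Lemma~\ref{lm:gauss}(b), the second term is
\[
 \lesssim\sqrt\zeta\cdot\kappa^{m-2}(s^{(j-1)})^{m-1}|v|\cdot\zeta\delta_{i-1}\cdot\sqrt{\zeta\kappa\delta_{i-1}} .
\]
This proves \eqref{eq:claimj}. Taking $j=m$ and using $s^{(m-1)}\le s$ gives \eqref{eq:claim1}.
\end{proof}

\begin{proof}[Proof of $s_i\lesssim\delta_{i-1}$ in \eqref{eq:reg}]
We show $s^{(j)}\lesssim\delta_{i-1}$ by induction on $j$, starting from $s^{(0)}=0$.
If $s^{(j-1)}\lesssim\delta_{i-1}\le1/R$, then \eqref{eq:claimj} applies, and its bracket is $O(G)$.
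By Lemma~\ref{lm:gauss}(a), $|z^{(j)}|\lesssim s^{(j)}$. Therefore
\[
 s^{(j)}=\ip{z^{(j)}}{d^-}+\ip{z^{(j)}}{e^-}\lesssim\sqrt{s^{(j)}\delta_{i-1}}+G\,\delta_{i-1}s^{(j)} .
\]
For large $R$ the last term is absorbed by the left-hand side, and $s^{(j)}\lesssim\delta_{i-1}$ follows.
\end{proof}

\end{document}
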